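# Privacy-preserving Statistical Estimation up to the Optimal Dimension and Privacy Level

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smith (STOC 2011) proved that every "generically asymptotically normal" statistic has a differentially private version with the same limiting distribution. His theorem requires the dimension $d$ and the parameters $1/\varepsilon$ and $\log(1/\delta)$ to be at most $n^c$, for an unspecified $c>0$. We show that the critical exponent is $c=1/10$. More precisely, up to logarithmic factors in $d$, the conclusion holds for the whole class exactly when $n\gg d^2/\varepsilon^8$. In fixed dimension the condition is $\varepsilon n^{1/8}\to\infty$, with no logarithmic gap.

Our estimator treats the statistic as a black box and satisfies pure differential privacy. It is given neither a range nor a covariance matrix. The lower bound holds even for approximate privacy. Both results extend to statistics with any moment of order above two and any bias of order $n^{-b}$ with $b>1/2$.

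**Categories and Subject Descriptors:** F.2.0 [Theory of Computation]; G.3 [Probability and Statistics]

**General Terms:** Algorithms, Theory

**Keywords:** Differential Privacy, Asymptotic Normality, High Dimension, Lower Bounds

## 1. INTRODUCTION

A private estimator is easiest to use when it can replace the ordinary one without any change to the subsequent inference. Smith [Smi11] showed that this is possible in great generality. Suppose a statistic $T$ is asymptotically normal, with bias $O(1/n)$ and bounded normalized third moments. Then some private algorithm has an output whose Kolmogorov–Smirnov distance from $T(X)$ tends to zero. With the parameters chosen in that paper, the added noise is negligible when $d/\varepsilon=o(n^{2/75})$, which corresponds to $c<1/75$.

We locate the boundary of this phenomenon:

> Up to logarithmic factors in $d$, every statistic in Smith's class has a private version with the same limit law if and only if $n\gg d^2/\varepsilon^8$.

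For constant $\varepsilon$, the dimension can therefore be almost $\sqrt n$, and in general not much more. We also weaken the moment and bias assumptions, and find the boundary for each weaker class.

Our estimator evaluates $T$ once on each of $o(n)$ disjoint blocks. In bounded dimension, a noisy clipped average suffices to combine the results. In growing dimension the aggregation step is information-theoretic, and we make no claim about its running time.

**Previous Work.** Barber and Duchi [BD14], Kamath, Singhal and Ullman [KSU20] and Liu, Kong and Oh [LKO22] study private estimation of heavy-tailed means. For $k$ points with three moments, the optimal privacy term in the Euclidean error is $(d/\varepsilon k)^{2/3}$. Smith's bias condition permits about $k=\sqrt n$ blocks. Making this error smaller than $k^{-1/2}$ then requires $d/\varepsilon\ll n^{1/8}$, so these guarantees do not lead past $c=1/16$.

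Recent black-box methods [LRSS25, SS26, BLMS26, AAS26] use data more economically than subsample-and-aggregate. They bound the error in terms of the behavior of $T$ on subsets of the data, or its accuracy on smaller samples, and do not give the limit law under Smith's hypotheses. Methods for particular M-estimators [ABL23, ADT25] exploit additional structure, and our worst-case lower bound need not apply to them. Dong and Yi [DY23] remove range assumptions under pure privacy for univariate means and scales. We know of no earlier determination of the range in which Smith's theorem holds.

**Basic Tools.** We use the Laplace mechanism [DMNS06], the exponential mechanism [MT07], subsample-and-aggregate [NRS07], and Smith's observation that averaging over blocks recovers the variance of $T$. The pilot estimates follow Karwa and Vadhan [KV18].

Our score is an inverse-sensitivity score [AD20, AUZ23, HKMN23] built on a form of resilience [SCV18, LKO22]. Repeated exponential mechanisms for means appear in [HKM22], and noise shaped by an unreleased empirical covariance appears in [BGS+21, BHS23]. The analysis uses Maurey's sampling argument [Pis81].

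The lower bound uses fingerprinting [BUV14, DSS+15]. It also hides information in rare records, a standard device for heavy tails [BD14, KSU20, AKM+24].

**Preliminaries.** Fix $q>2$ and $b>1/2$. Everything else may depend on $n$, including $d$, $\varepsilon\in(0,1]$, $\delta$, the statistic and the distribution. Limits are taken as $n\to\infty$. Put

$$\alpha=1-\tfrac1q,\qquad \eta=\alpha-\tfrac12,\qquad \kappa=\frac{\alpha}{\eta}=\frac{2(q-1)}{q-2},\qquad \gamma=\frac4{\eta^2},$$

$$\ell=\log(ed),\qquad m_*=n^{1/(2b)},\qquad k_*=n/m_*.$$

The letter $C$ denotes constants that do not depend on $n$. We write $\|u\|_V=(u^\top Vu)^{1/2}$.

As in [Smi11], $\mathsf{KS}$ is the largest difference between the probabilities that two laws assign to an axis-parallel rectangle. We use four Gaussian facts. In the first three, the diagonal entries of $V$ lie in $[1/C,C]$.

- **(G1)** Moving each face of a rectangle by at most $a$ changes its $N(0,V)$-probability by $O(a\sqrt\ell)$. This is Nazarov's inequality [CCK17].
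- **(G2)** If a covariance matrix $V'$ differs from $V$ by at most $\Delta$ in each entry, then $\mathsf{KS}(N(0,V),N(0,V'))=O(\ell\sqrt\Delta)$ [CCKK22].
- **(G3)** If $U_1,\dots,U_k$ are i.i.d. and centered, with covariance $V$ and $\|U_i\|_\infty\le B$, then $\mathsf{KS}(k^{-1/2}\sum U_i,N(0,V))=O((B^2\log^7(dk)/k)^{1/6})$ [CCK17].
- **(G4)** If $K=-K$, then $N(0,V)(a+K)\ge \exp(-\|a\|_{V^{-1}}^2/2)\,N(0,V)(K)$. To see this, average the densities at $a+g$ and $a-g$.

**Differential Privacy.** The sample size is public, and two data sets are neighbors if they differ in one entry.

**Definition 1.** *An algorithm $A$ is $(\varepsilon,\delta)$-private if $\Pr(A(x)\in E)\le e^\varepsilon\Pr(A(x')\in E)+\delta$ for all neighbors $x,x'$ and events $E$. It is $\varepsilon$-private if this holds with $\delta=0$.*

**Asymptotic Normality.** Let $T:\mathcal D^*\to\mathbb R^d$, let $X=(X_1,\dots,X_n)$ be i.i.d. from $P$, and write $T_m=T(X_1,\dots,X_m)$.

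**Definition 2.** *$T$ is $(q,b)$-normal at $P$ if there are a vector $\theta$, a matrix $\Sigma\succ0$, a constant $M$, and a sequence $\rho$ with $\rho^\eta\ell\to0$, such that the following hold for all large $n$. For every $m_*\le m\le n$ and $\|u\|_\Sigma=1$, with $W=\sqrt m\langle u,T_m-\theta\rangle$ and $\sigma_j^2=\Sigma_{jj}$:*

1. *(Normality) $\mathsf{KS}(W,N(0,1))\le\rho$. In addition, $\mathsf{KS}(T_n,N(\theta,\Sigma/n))\to0$.*
2. *(Bias) $|E\,T_{m,j}-\theta_j|\le M\sigma_jm^{-b}$ for each coordinate $j$.*
3. *(Moments) $E|W|^q\le M$.*

For fixed $T$ and $P$, the case $(q,b)=(3,1)$ is Smith's generic asymptotic normality, because weak convergence to a nondegenerate Gaussian is uniform over halfspaces and rectangles. When $d$ grows, some uniformity has to be specified, and [Smi11] leaves it implicit. We ask only for a polylogarithmic rate of normality and a coordinatewise bias bound. The correlations in $\Sigma$ are unrestricted.

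### 1.1 Main Theorem

The governing quantity is

$$\Psi=\varepsilon^\kappa k_*/d.$$

For Smith's class, $\Psi=\varepsilon^4\sqrt n/d$. Let $\Lambda=\max_j(|\theta_j|+\sigma_j+1/\sigma_j)$. The algorithm is not told $\Lambda$, $M$ or $\rho$.

**THEOREM 3 (MAIN THEOREM).** *Suppose $\Psi/\ell^\gamma\to\infty$.*

*(a) For every $T$ there is an $\varepsilon$-private algorithm $A$, using $T$ as a black box, such that*
$$\mathsf{KS}(A(X),T(X))\to0$$
*whenever $T$ is $(q,b)$-normal at $P$ and $\log\Lambda=O(\sqrt{\varepsilon k_*/d})$.*

*(b) If $\log(1/\delta)=O(\sqrt{\varepsilon k_*/d})$, there is an $(\varepsilon,\delta)$-private algorithm with the same guarantee and no condition on $\Lambda$.*

For fixed $T$ and $P$, the condition on $\Lambda$ is automatic. Part (a) then gives pure privacy and an unbounded range together, whereas [Smi11, Theorems 3 and 4] give one or the other.

**THEOREM 4 (OPTIMALITY).** *Suppose $\Psi=O(\ell^{-\gamma})$, $d\le\varepsilon n$ and $\delta\le\varepsilon/\sqrt d$. There is a statistic $T$ such that, for every $(\varepsilon,\delta)$-private $A$, there is a $P$ at which $T$ is $(q,b)$-normal, $\Lambda=O(1)$, and*
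$$\liminf\mathsf{KS}(A(X),T(X))\ge1/50.$$

The example satisfies Definition 2 for all $1\le m\le n$, with $\Sigma$ a multiple of the identity and the bias bounded in Euclidean norm. The boundary is therefore the same under these stricter readings of Smith's hypotheses. We have not optimized $\gamma$.

**COROLLARY 5.** *Let $(q,b)=(3,1)$. Convergence can be guaranteed throughout the range $d,\,1/\varepsilon,\,\log(1/\delta)\le n^c$ for every $c<1/10$, and for no $c>1/10$. The same holds for pure privacy, with $\log\Lambda$ in place of $\log(1/\delta)$.*

PROOF. If $c<1/10$, then $\Psi\ge n^{1/2-5c}$ and $\sqrt{\varepsilon k_*/d}\ge n^{1/4-c}\ge n^c$. If $c>1/10$, apply Theorem 4 with $d=1/\varepsilon=\lfloor n^{c'}\rfloor$, where $1/10<c'<\min(c,1/2)$, and $\delta\in\{0,1/n\}$. □

In bounded dimension the two theorems leave no logarithmic gap. Appendix A shows that $\Psi\to\infty$ is necessary even when $d=1$ and neither $T$ nor $P$ may vary with $n$.

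## 2. THE ESTIMATORS

We describe the constructions and their guarantees here, and give the longer proofs in Section 3. Until Section 2.5, assume the hypotheses of Theorem 3. Inequalities in the accuracy analysis are asserted for large $n$.

### 2.1 Subsampling and Standardizing

Let $\omega=\Psi^{1/\gamma}$, so that $\ell=o(\omega)$. Cut the data into blocks of size $m=\lceil(\omega\sqrt n)^{1/b}\rceil$. Reserve $k_0=2\lceil n/(m\omega^2)\rceil$ *pilot* blocks. Use $k$ further *main* blocks, where $k$ is the largest even integer with $k+k_0\le n/m$. For the finitely many $n$ with $\omega<1$ or $k<2$, the algorithm outputs $0$. Set

$$r=k^{1/q},\qquad \tau=\omega^{-3}k^{-1/2},\qquad t_*=\omega^2d/\varepsilon.$$

We have $m_*\le m\le2\omega^2m_*$ and $k_*\ge\omega^\gamma\ge\omega^{16}$. Hence $k\ge k_*/\omega^3$, $k_0\ge k_*/\omega^4$ and $km/n=1-O(\omega^{-2})$. Since $(\gamma-3)\eta\ge6$,

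$$\big(d/(\varepsilon^\kappa k)\big)^\eta\le\omega^{-6}.\tag{1}$$

It follows that

$$k^{-\eta}\le\omega^{-6},\qquad (t_*/k)^\eta\le\omega^{-5},\qquad (\varepsilon k)^{-\alpha}=o(\tau),\qquad \omega^2d\log k=o(\varepsilon k).\tag{2}$$

For the last estimate, (1) and $\kappa>2$ give $\varepsilon k/d=(\varepsilon^\kappa k/d)^{1/\kappa}(k/d)^{1-1/\kappa}\ge\omega^6\sqrt{k/d}$, while $\log k\le\ell+\log(k/d)\le\omega\sqrt{k/d}$.

**LEMMA 6 (PILOT).** *From the pilot blocks one can compute $\hat\theta_j$ and $\hat\sigma_j>0$, with the privacy required in either part of Theorem 3, such that with probability $1-o(1)$, for all $j$,*
$$|\hat\theta_j-\theta_j|\le C\sigma_j/\sqrt m\qquad\text{and}\qquad 1/C\le\hat\sigma_j\sqrt m/\sigma_j\le C.$$

In the accuracy analysis we fix such an outcome. All bounds are uniform over these outcomes. Let $L=\mathrm{diag}(\hat\sigma_j)$, and define

$$z_i=L^{-1}\big(T(\text{main block }i)-\hat\theta\big),\qquad\vartheta=L^{-1}(\theta-\hat\theta),\qquad\Gamma=L^{-1}\Sigma L^{-1}/m.$$

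The $z_i$ are i.i.d., with $\|\vartheta\|_\infty\le C$, $\Gamma_{jj}\in[1/C,C]$ and $\|Ez_i-\vartheta\|_\infty\le C/(\omega\sqrt k)$. For $\|u\|_\Gamma=1$,

$$\mathsf{KS}(\langle u,z_i-\vartheta\rangle,N(0,1))\le\rho,\qquad E|\langle u,z_i-\vartheta\rangle|^q\le M.\tag{3}$$

### 2.2 A Nonprivate Estimator: The Clipped Average

Let $[z_i]$ be $z_i$ with each coordinate clipped to $[-r,r]$. For $z=(z_1,\dots,z_k)$, put $f(z)=\frac1k\sum_i[z_i]$.

**LEMMA 7.** *If a random vector $y$ satisfies $\|y-f(z)\|_\infty\le1/(\omega\sqrt k)$ with probability $1-o(1)$, then $\mathsf{KS}(\hat\theta+Ly,\,N(\theta,\Sigma/n))\to0$.*

We must therefore release $f(z)$ with an error below the sampling error in every coordinate.

### 2.3 Making the Estimator Private: Successive Corrections

The following definitions apply to arbitrary $z\in(\mathbb R^d)^k$. Let $\xi_i=z_{2i}-z_{2i-1}$ for $i\le k/2$. Let $\mathrm{sp}_z(u)$ be $\|u\|_2$ plus the lower median of the numbers $|\langle u,\xi_i\rangle|$. Call $z$ *stable* if, for all $u$ and all $S\subseteq\{1,\dots,k\}$ with $|S|\le t_*$,

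$$\frac1k\Big|\sum_{i\in S}\langle u,[z_i]-f(z)\rangle\Big|\le\omega\,(|S|/k)^\alpha\,\mathrm{sp}_z(u)+\tau\|u\|_1.\tag{4}$$

There are $R=1+\lceil\log_2d\rceil$ rounds, and we put $\varepsilon'=\varepsilon/(8R)$. For large $n$ we have $16R\le\omega$, so $\varepsilon'\ge\varepsilon/\omega$.

The score $D_h(y)$ in round $h$ is the least number of entries of $z$ that must be changed to obtain a stable $z'$ with $\|f(z')-y\|_\infty\le h\omega\tau$. It is $k$ if no such $z'$ exists. Stability is a semialgebraic condition, so $D_h$ is measurable.

We also need a reference measure with roughly the shape of the data. Put $\bar\xi_i=\xi_i\mathbf 1\{\|\xi_i\|_2^2\le\omega d\}$. With $S$ ranging over subsets of $\{1,\dots,k/2\}$, define

$$V_S=I+\frac1k\sum_{i\notin S}\bar\xi_i\bar\xi_i^\top,\qquad Q(w)=\max_S\Big\{d\log\Big(1+\frac{w^\top V_S^{-1}w}{d}\Big)-\varepsilon'|S|\Big\}.$$

The term $S=\emptyset$ shows that $e^{-Q}$ is integrable.

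> **Algorithm 1: Refine$(z)$**
>
> 1. Clip all coordinates to $\pm(\varepsilon k)^{1/q}$ and average the clipped vectors. Add independent Laplace noise of scale $4d(\varepsilon k)^{-\alpha}$ to each coordinate. Call the result $y_0$.
> 2. Draw $y_1$ from the cube $\|y-y_0\|_\infty\le2d^2\tau$ with density proportional to $e^{-\varepsilon'D_1(y)}$.
> 3. For $h=2,\dots,R$, draw $y_h\in\mathbb R^d$ with density proportional to $\exp\big(-Q((y-y_{h-1})/\tau)-\varepsilon'D_h(y)\big)$.
> 4. Output $y_R$.

**LEMMA 8.** *Refine is $\varepsilon$-private.*

PROOF. The average in Step 1 has $\ell_1$-sensitivity $2d(\varepsilon k)^{1/q}/k$, so that step costs $\varepsilon/2$. Each $D_h$ has sensitivity at most $1$.

Suppose $z$ and $z'$ differ only in pair $i$. Then $V_{S\cup\{i\}}(z')\preceq V_S(z)$ for every $S$, and hence $Q_{z'}\ge Q_z-\varepsilon'$. By symmetry, $Q$ has sensitivity at most $\varepsilon'$. Including normalization, each round costs at most $4\varepsilon'$, and $4\varepsilon'R=\varepsilon/2$. □

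**LEMMA 9.** *With probability $1-o(1)$, $\|y_R-f(z)\|_\infty\le1/(\omega\sqrt k)$. For bounded $d$, the same holds for $y_0$.*

**Proof Idea: Spreading the Error.** An exponential mechanism whose target has reference mass $e^{-s}$ behaves as if $s/\varepsilon$ blocks had been corrupted. This causes an error of about $(s/\varepsilon k)^\alpha$ in Mahalanobis norm. In the first round $s\approx d$. The resulting error is small in a typical coordinate, but it may be concentrated on a few coordinates.

In the next round the reference measure resembles a Gaussian of width $\tau$ around the current estimate. By (G4), a cube of radius about $\tau$ around $f(z)$ has mass $e^{-s'}$, where $s'\approx(s/\varepsilon k)^{2\alpha}/\tau^2$. Since $\tau\approx k^{-1/2}$, we get $s'<s/2$ when $s\ll\varepsilon^\kappa k$. Each round thus halves $s$ and adds only about $\tau$ to each coordinate.

### 2.4 Putting the Pieces Together

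> **Algorithm 2: The estimator $A$**
>
> Compute $\hat\theta$ and $L$ from the pilot blocks, and form $z$ from the main blocks. Output $\hat\theta+L\cdot\mathrm{Refine}(z)$.

PROOF OF THEOREM 3. A record in a pilot block affects the output only through $(\hat\theta,L)$, which is private by Lemma 6. A record in a main block changes one entry of $z$ and does not affect the pilot, so Lemma 8 applies. This proves privacy for every $T$.

Lemmas 6, 7 and 9 give $\mathsf{KS}(A(X),N(\theta,\Sigma/n))\to0$. The normality of $T_n$ and the triangle inequality finish the proof. □

### 2.5 A Statistic That Cannot Be Made Private

Now assume the hypotheses of Theorem 4. Let $c_0=1/50$ and $p=c_0^2d/(\varepsilon n)$. Under $P_{\theta,\mu}$, a record is $(Y,Y',J,JU)$, built from independent variables

$$Y\sim N(0,(1+\varepsilon)I),\quad Y'\sim N(\theta-\mu,I),\quad J\sim\mathrm{Bernoulli}(p),\quad U\sim N(\mu,\varepsilon pI).$$

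Given $m$ records, let $N=\sum J_i$ and $\pi=1-(1-p)^m$. Let $\bar U$ be the average of the $U_i$ with $J_i=1$, or $0$ if there are none. Define

$$T_m=\bar Y\quad(m<m_*),\qquad T_m=\bar Y'+\bar U/\pi\quad(m\ge m_*).$$

Let $\mathcal P$ consist of the $P_{\theta,\mu}$ with $\sqrt n\,\theta\in\{0,e_1,\dots,e_d\}$ and $\|\mu\|_2^2\le100d/n$.

**LEMMA 10.** *$T$ is $(q,b)$-normal uniformly over $\mathcal P$, with center $\theta$ and $\Sigma=(1+\varepsilon)I$.*

**LEMMA 11.** *For large $n$, every $(\varepsilon,\delta)$-private $A$ has $\mathsf{KS}(A(X),N(\theta,\Sigma/n))>1/50$ at some member of $\mathcal P$.*

Theorem 4 follows from these two lemmas by the triangle inequality.

## 3. DETAILED ANALYSIS

### 3.1 Analysis of the Pilot

PROOF OF LEMMA 6. Put $\varepsilon_0=\varepsilon/(2d)$ and $\delta_0=\delta/(2d)$. We use a routine that selects a frequent label from a list of $N$ integers.

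- For pure privacy, select $a\in\mathbb Z$ with probability proportional to $(1+|a|)^{-2}\exp(\varepsilon_0\,\mathrm{count}(a)/2)$. This is $\varepsilon_0$-private.
- For approximate privacy, add Laplace noise of scale $2/\varepsilon_0$ to each nonzero count. Return the label with the largest noisy count if that count exceeds $1+(2/\varepsilon_0)\log(2/\delta_0)$, and return $0$ otherwise. This is $(\varepsilon_0,\delta_0)$-private [BNS16, KV18].

Suppose a label $a^*$ has frequency at least a constant $p_0$. The first routine returns a label of frequency at least $p_0/2$ except with probability $C(1+|a^*|)^2e^{-\varepsilon_0N/C}$. The second does so except with probability $Ne^{-\varepsilon_0N/C}$, provided $\log(2/\delta_0)=o(\varepsilon_0N)$.

Let $Z_i$ be the values of $T$ on the pilot blocks. For each $j$, select $a$ from the labels $\lfloor\log_2|Z_{2i,j}-Z_{2i-1,j}|\rfloor$, giving zero differences the label $0$, and set $\hat\sigma_j=2^a$. Then select $a'$ from the labels $\lfloor Z_{i,j}/\hat\sigma_j\rfloor$, and set $\hat\theta_j=a'\hat\sigma_j$. Privacy follows by composing the $2d$ calls.

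Write $v_j=\sigma_j/\sqrt m$. Since $k_0\ge\omega^{12}$, we can apply the Dvoretzky–Kiefer–Wolfowitz inequality with a union bound over $j$. With probability $1-o(1)$, the empirical laws of the values and of their differences are within $\mathsf{KS}$ distance $o(1)$ of $N(\theta_j,v_j^2)$ and $N(0,2v_j^2)$, for all $j$.

On this event, the dyadic bin containing $v_j$ has frequency at least a constant. Every dyadic bin with at least half that frequency has endpoints within a constant factor of $v_j$. Given such a $\hat\sigma_j$, the location bin containing $\theta_j$ has frequency at least a constant. Every bin with at least half that frequency lies within $Cv_j$ of $\theta_j$. In both calls, $\log(1+|a^*|)=O(\log\Lambda+\log n)$.

It remains to bound the failure probability. Let $G=\varepsilon k_*/d\ge\omega^{16}$. Then $\varepsilon_0k_0\ge G^{3/4}/2$. Also $G=\Psi^{1/\kappa}(k_*/d)^{1-1/\kappa}\ge\sqrt{k_*/d}$, so $\log n=O(\ell+\log G)=O(\sqrt G)$. By assumption, $\log\Lambda$ in part (a) and $\log(1/\delta)$ in part (b) are $O(\sqrt G)$. All $2d$ calls therefore succeed with probability $1-o(1)$. □

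### 3.2 Analysis of the Clipped Average

PROOF OF LEMMA 7. We first compare variances, as in [Smi11, Lemma 14]. Let $W=\langle u,z_i-\vartheta\rangle$ with $\|u\|_\Gamma=1$. Splitting $EW^2=\int_0^\infty2x\Pr(|W|>x)\,dx$ at $a$ and using (3) gives $|EW^2-1|\le\rho a^2+Ca^{2-q}$. For $a=\rho^{-1/q}$ this is $O(\rho^{2\eta})$. By polarization, $E(z_i-\vartheta)(z_i-\vartheta)^\top$ is entrywise within $O(\rho^{2\eta})$ of $\Gamma$.

Each coordinate of $z_i-[z_i]$ has first absolute moment $O(r^{1-q})=O(k^{-\alpha})$ and second moment $O(r^{2-q})=O(k^{-2\eta})$. Hence $\sqrt k\,\|E[z_i]-\vartheta\|_\infty=O(1/\omega)$. Moreover, $\mathrm{Cov}([z_i])$ differs entrywise from $(km/n)\Gamma$ by
$$O(\rho^{2\eta}+k^{-\eta}+\omega^{-2})=o(\ell^{-2}).$$

Apply (G3) with $B=2r$, noting that $r^2/k=k^{-2\eta}$ and $d\le k$, and then apply (G2). This shows that $\sqrt k(f(z)-Ef(z))$ is within $\mathsf{KS}$ distance $o(1)$ of $N(0,(km/n)\Gamma)$.

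With probability $1-o(1)$, the vector $\sqrt k(y-\vartheta)$ differs from it by $O(1/\omega)=o(\ell^{-1/2})$ in every coordinate. By (G1), it has the same Gaussian approximation. Undoing the standardization maps rectangles to rectangles, which proves the claim. □

### 3.3 Analysis of Stability

Put $H=I+\Gamma$.

**LEMMA 12.** *With probability $1-o(1)$, the sample $z$ is* typical*, in the following sense.*

1. *Every $z'$ that differs from $z$ in at most $t_*$ entries satisfies $\frac12\|u\|_H\le\mathrm{sp}_{z'}(u)\le3\|u\|_H$ for all $u$.*
2. *$H/C\preceq V_S\preceq CH$ whenever $|S|\le k/10$.*
3. *$z$ is stable.*

PROOF. *Part 1.* For $\|u\|_\Gamma=1$, the law of $\langle u,\xi_i\rangle$ is within $2\rho$ of $N(0,2)$. Slabs in $\mathbb R^d$ have VC dimension $O(d)=o(k)$, so their empirical frequencies converge uniformly. We have $\Pr(|N(0,2)|<\frac12)<0.28$ and $\Pr(|N(0,2)|>2)<0.16$.

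Thus, with probability $1-o(1)$ and for all $u$, at most 30% of the $|\langle u,\xi_i\rangle|$ are below $\|u\|_\Gamma/2$, and at most 20% exceed $2\|u\|_\Gamma$. After $t_*=o(k)$ changes, the median still lies between these two values.

*Part 2.* Since $E\|\xi_i\|_2^2\le Cd$, Markov's inequality shows that with probability $1-o(1)$ at most 10% of the pairs have $\bar\xi_i\ne\xi_i$. The set $S$ removes at most another 20%. For each $u$, at least 40% of the pairs therefore remain and have $|\langle u,\bar\xi_i\rangle|\ge\|u\|_\Gamma/2$. This gives $u^\top V_Su\ge\|u\|_2^2+\|u\|_\Gamma^2/20$.

For the upper bound we use the matrix Chernoff inequality [Tro12]. A sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $B$, has norm at least $x$ with probability at most $d\,2^{-x/B}$, provided $x$ is at least $2e$ times the norm of its mean. The matrices $H^{-1/2}\bar\xi_i\bar\xi_i^\top H^{-1/2}$ have norm at most $\omega d$ and mean $\preceq CI$. Taking $x=Ck$ and using (2) gives $V_S\preceq V_\emptyset\preceq CH$ with probability $1-o(1)$.

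*Part 3.* Let $x_i=[z_i]-\vartheta$, and define the seminorms
$$F_t(u)=\max_{|S|\le t}\sum_{i\in S}|\langle u,x_i\rangle|.$$
We claim that with probability $1-o(1)$, for all $u$ and $1\le t\le k$,

$$F_t(u)\le Cr\big(t^\alpha\|u\|_\Gamma+(t^\eta\sqrt\ell+\log k)\|u\|_1\big).\tag{5}$$

Let $t_0$ be the least power of two that is at least $8\log k$, so $t_0\ge4\ell$. Consider a power of two $t\in(t_0,2k]$, and put $s=\lfloor t/(4\ell)\rfloor$. Let $\mathcal N_t$ be the set of averages of $s$ vectors from $\{0,\pm e_1,\dots,\pm e_d\}$. Then $|\mathcal N_t|\le(2d+1)^s\le e^{t/2}$.

For $v\in\mathcal N_t$ we have $E|\langle v,z_i-[z_i]\rangle|\le Cr^{1-q}=Cr/k$. Apply Markov's inequality to this bound and to (3). For a large constant $C_1$,

$$\Pr\big(|\langle v,x_i\rangle|>C_1r(t^{-1/q}\|v\|_\Gamma+1/t)\big)\le\frac t{50k}.$$

The probability that $t/2$ or more indices exceed this threshold is at most $(2e/50)^{t/2}\le e^{-t}$. A union bound over $v$ and $t$ shows that, with probability $1-o(1)$,

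$$F_t(v)\le F_{t/2}(v)+C_1r(t^\alpha\|v\|_\Gamma+1)\qquad\text{for all such }t\text{ and }v\in\mathcal N_t.\tag{6}$$

We now prove $F_t(u)\le a_t\|u\|_\Gamma+b_t$ for $\|u\|_1\le1$, by induction over powers of two. Since $\|x_i\|_\infty\le2r$, we can start with $a_{t_0}=0$ and $b_{t_0}=2rt_0$.

For the inductive step, let $v$ be the average of $s$ independent vectors, each equal to $\mathrm{sign}(u_j)e_j$ with probability $|u_j|$ and to $0$ with the remaining probability. Then $v\in\mathcal N_t$, $Ev=u$ and $E\|v-u\|_\Gamma^2\le C/s$. By convexity, $F_t(u)\le EF_t(v)$. Using (6) and the induction hypothesis for $v$, we may take

$$a_t=a_{t/2}+C_1rt^\alpha,\qquad b_t=b_{t/2}+C_1r+Ca_t\sqrt{\ell/t}.$$

Summing gives $a_t\le Crt^\alpha$ and $b_t\le Cr(t^\eta\sqrt\ell+\log k)$. Homogeneity in $u$ and monotonicity in $t$ yield (5).

Finally, let $|S|=t\le t_*$. We have $t|\langle u,f(z)-\vartheta\rangle|\le(t/k)F_k(u)\le F_t(u)$. The left side of (4) is therefore at most

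$$\frac{2F_t(u)}k\le C(t/k)^\alpha\|u\|_\Gamma+\frac C{\sqrt k}\Big((t_*/k)^\eta\sqrt\ell+k^{-\eta}\log k\Big)\|u\|_1.$$

By (2), the last bracket is at most $\omega^{-5}\sqrt\ell+\omega^{-3}k^{-\eta/2}\log k=o(\omega^{-3})$. Together with Part 1 and $\omega\to\infty$, this proves (4). □

**COROLLARY 13.** *Let $z$ be typical, and let a stable $z'$ differ from it in $t\le t_*$ entries. Then $f(z)-f(z')=v+v'$, where $\|v\|_{H^{-1}}\le C\omega(t/k)^\alpha$ and $\|v'\|_\infty\le3\tau$.*

PROOF. If $S$ is the set of changed entries, then
$$(k-t)(f(z)-f(z'))=\sum_{i\in S}([z_i]-f(z))-\sum_{i\in S}([z_i']-f(z')).$$
Apply (4) to both sums and use Lemma 12(1). This gives $\langle u,f(z)-f(z')\rangle\le C\omega(t/k)^\alpha\|u\|_H+3\tau\|u\|_1$ for all $u$. The right side is the support function of the compact convex set of vectors $v+v'$ in the statement. □

### 3.4 Analysis of Refine

Let $\nu$ be the probability measure with density proportional to $e^{-Q}$. The maximum over $S$ in the definition of $Q$ was needed for privacy. We first check that it does not destroy the Gaussian shift property.

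**LEMMA 14.** *For typical $z$ and every $a\in\mathbb R^d$,*
$$\nu\{w:\|w-a\|_\infty\le C\sqrt\ell\}\ge C^{-1}\exp(-C\|a\|_{H^{-1}}^2).$$

PROOF. Write $V=V_\emptyset$ and $Q_S(w)=d\log(1+w^\top V_S^{-1}w/d)$. The probability measure $\nu_0\propto e^{-Q_\emptyset}$ is a multivariate $t$ law with $d$ degrees of freedom. It is the mixture of $N(0,\lambda^2V)$ with $\lambda^{-2}\sim\chi_d^2/d$, and $\Pr(\frac12\le\lambda\le2)$ is bounded below uniformly in $d$.

Consider the symmetric set
$$K=\Big\{g:\ \|g\|_\infty\le C_2\sqrt\ell,\ \ \max_i\langle\bar\xi_i,V^{-1}g\rangle^2\le C_2\,\omega d\log k\Big\}.$$
We have $V_{jj}\le C$ and $\bar\xi_i^\top V^{-1}\bar\xi_i\le\omega d$. For a large constant $C_2$, Gaussian tail bounds give $N(0,\lambda^2V)(K)\ge\frac12$ whenever $\lambda\le2$. By (G4) and Lemma 12(2),

$$\nu_0(a+K)\ge C^{-1}\exp(-C\|a\|_{H^{-1}}^2).\tag{7}$$

Let $w=a+g$ with $g\in K$. We claim that $Q(w)\le Q_\emptyset(w)+C\|a\|_{H^{-1}}^2$.

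If $|S|>k/10$, use $V_S^{-1}\preceq I\preceq\|V\|V^{-1}$ and $1\le\|V\|\le Cd$. By (2),
$$Q_S(w)-Q_\emptyset(w)\le d\log(Cd)\le\varepsilon'|S|.$$

If $|S|\le k/10$, put $B=V^{-1/2}(V-V_S)V^{-1/2}$. Lemma 12(2) gives $0\preceq B\preceq(1-1/C)I$, so $(I-B)^{-1}-I\preceq CB$. Thus $\Delta=V_S^{-1}-V^{-1}$ satisfies $0\preceq\Delta\preceq CV^{-1}(V-V_S)V^{-1}$. It also satisfies $\Delta\preceq V_S^{-1}\preceq CH^{-1}$. Therefore

$$Q_S(w)-Q_\emptyset(w)\le w^\top\Delta w\le2a^\top\Delta a+2g^\top\Delta g\le C\|a\|_{H^{-1}}^2+\frac Ck\sum_{i\in S}\langle\bar\xi_i,V^{-1}g\rangle^2.$$

The last term is at most $C|S|\omega d\log k/k\le\varepsilon'|S|$, by (2). This proves the claim.

Since $Q\ge Q_\emptyset$ everywhere, $\int e^{-Q}\le\int e^{-Q_\emptyset}$. Hence $\nu(a+K)\ge\exp(-C\|a\|_{H^{-1}}^2)\,\nu_0(a+K)$, and (7) finishes the proof. □

PROOF OF LEMMA 9. The tighter clipping in Step 1 changes each coordinate by $O((\varepsilon k)^{-\alpha})$ in expected absolute value. Including the noise, (2) gives
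$$E\|y_0-f(z)\|_1\le Cd^2(\varepsilon k)^{-\alpha}=o(d^2\tau).$$
This proves the assertion for bounded $d$. In general, with probability $1-o(1)$, the sample is typical and $\|y_0-f(z)\|_\infty\le d^2\tau$. Fix such $z$ and $y_0$.

Let $s_h=\omega2^{R-h}$, so that $\omega d\le s_1\le2\omega d$ and $s_R=\omega$. Say that round $h$ *succeeds* if $\varepsilon'D_h(y_h)\le s_h$. Each round reweights a reference probability measure by $e^{-\varepsilon'D_h}$. If that measure gives mass at least $e^{-s_h/2}$ to $\{D_h=0\}$, the round fails with probability at most $e^{-s_h/2}$. Since $z$ is stable, $D_h(y)=0$ whenever $\|y-f(z)\|_\infty\le h\omega\tau$.

In round 1, the cube of radius $\tau$ around $f(z)$ has reference mass $(2d^2)^{-d}\ge e^{-2d\ell}\ge e^{-s_1/2}$.

Suppose round $h$ succeeds. Then $D_h(y_h)\le s_h/\varepsilon'\le t_*<k$. By Corollary 13, we can write $f(z)-y_h=\tau a+a'$, where $\|a'\|_\infty\le(h\omega+3)\tau$ and

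$$\|a\|_{H^{-1}}^2\le\frac{C\omega^2}{\tau^2}\Big(\frac{s_h}{\varepsilon'k}\Big)^{2\alpha}=C\omega^8s_h\frac{(s_h/k)^{2\eta}}{(\varepsilon')^{2\alpha}}\le C\omega^{11}s_h\Big(\frac d{\varepsilon^\kappa k}\Big)^{2\eta}\le\frac{Cs_h}\omega.\tag{8}$$

Here we used $s_h\le2\omega d$, $\varepsilon'\ge\varepsilon/\omega$ and (1).

If $\|w-a\|_\infty\le C\sqrt\ell$, then $y_h+\tau w$ is within $(h+1)\omega\tau$ of $f(z)$ in every coordinate. By Lemma 14, the set $\{D_{h+1}=0\}$ has reference mass at least $C^{-1}e^{-Cs_h/\omega}\ge e^{-s_{h+1}/2}$.

All rounds therefore succeed except with probability $Re^{-\omega/2}=o(1)$. For $h=R$, (8) gives $\|a\|_{H^{-1}}\le C$. Since $H$ has bounded diagonal, $\|a\|_\infty\le C$. Thus
$$\|y_R-f(z)\|_\infty\le(R\omega+C)\tau\le\omega^2\tau=1/(\omega\sqrt k).\qquad\square$$

### 3.5 Analysis of the Hard Statistic

PROOF OF LEMMA 10. For $m<m_*$, the statistic is exactly Gaussian, with Euclidean bias at most $n^{-1/2}\le m^{-b}$. Its standardized projections are within $k_*^{-1/2}$ of $N(0,1)$, which suffices because $d\le n$.

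Let $m\ge m_*$ and $x=mp$. The statistic is unbiased. Given the $J_i$, the vector $\sqrt m(T_m-\theta)$ has law $N(\zeta,s^2I)$, where

$$\zeta=\sqrt m\,\mu\Big(\frac{\mathbf 1\{N\ge1\}}\pi-1\Big),\qquad s^2=1+\frac{\varepsilon x}{\pi^2N}\mathbf 1\{N\ge1\},$$

and $m\|\mu\|_2^2\le C\varepsilon x$. We use the binomial bounds
$$\pi\ge\min(1,x)/2,\qquad 1-\pi\le e^{-x},\qquad \Pr(N<x/2)\le e^{-x/8},\qquad E|N-x|\le\sqrt x.$$

If $x\le1$, both $E\|\zeta\|_2^q$ and $E(s^2-1)^{q/2}$ are at most $C(\varepsilon x)^{q/2}\pi^{1-q}$. Also $E\|\zeta\|_2\le C\sqrt{\varepsilon x}$ and $E|s^2-1-\varepsilon|\le3\varepsilon$.

If $x>1$, split according to whether $N\ge x/2$. The two higher moments are then $O(\varepsilon^{q/2})$. Also $E\|\zeta\|_2\le C\sqrt{\varepsilon x}\,e^{-x}$ and $E|s^2-1-\varepsilon|\le C\varepsilon/\sqrt x$.

In both cases,

$$E\|\zeta\|_2^q+Es^q\le C(1+\varepsilon^{q/2}x^{1-q/2}),\qquad E\|\zeta\|_2+E|s^2-1-\varepsilon|\le C\sqrt{\frac\varepsilon{1+x}}.\tag{9}$$

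Now $x\ge m_*p=c_0^2\varepsilon^{\kappa-1}/\Psi$, and $\kappa-1=q/(q-2)$. Hence $\varepsilon^{q/2}x^{1-q/2}\le C\Psi^{q/2-1}=O(1)$, which is the moment condition.

By (9), every standardized projection is within $\rho=C\sqrt{\varepsilon/(1+m_*p)}$ of $N(0,1)$. Bounding a minimum by a weighted geometric mean,
$$\rho^2\le C\min(\varepsilon,\Psi\varepsilon^{2-\kappa})\le C\Psi^{1/(\kappa-1)}=C\Psi^{2\eta}.$$
So $\rho^\eta\ell=O(\ell^{-3})$, which tends to zero along subsequences where $d\to\infty$. Along subsequences where $d$ is bounded, $\Psi=O(1)$ forces $\varepsilon\to0$, and then $\rho\le C\sqrt\varepsilon\to0$. Thus $\rho^\eta\ell\to0$.

Finally, (G1), (G2) and (9) give $\mathsf{KS}(T_n,N(\theta,\Sigma/n))=O(\rho\sqrt\ell+\ell\sqrt\rho)=o(1)$. □

PROOF OF LEMMA 11. Suppose the distance is at most $1/50$ throughout $\mathcal P$. In experiment $0$ let $\theta=0$, and in experiment $j$ let $\theta=e_j/\sqrt n$. In each, draw $\beta\sim N(\sqrt n\theta,I)$, set $\mu=\beta/\sqrt n$, and sample from $P_{\theta,\mu}$.

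By Markov's inequality, this law lies outside $\mathcal P$ with probability at most $1/50$. Since $\Pr(N(1,1+\varepsilon)>0)>0.76$, the coordinates of $A$ satisfy

$$\Pr\nolimits_j(A_j>0)-\Pr\nolimits_0(A_j>0)\ge0.76-0.5-\tfrac4{50}>\tfrac16.\tag{10}$$

*Accuracy forces large derivatives.* Let $Z=(Y_i,Y_i',J_i)_{i\le n}$. Its law is the same in all experiments, because $\theta-\mu\sim N(0,I/n)$ in each. Gaussian conditioning gives
$$\beta\mid Z\ \sim\ N\big(\sqrt n\,\theta-\sqrt n\,\bar Y'/2,\ I/2\big).$$
The function $\phi_j(Z,\beta)=\Pr(A_j>0\mid Z,\beta)$ does not depend on the experiment, and it is smooth in $\beta$.

Given $Z$ and the other coordinates of $\beta$, the likelihood ratio of experiment $j$ to experiment $0$ is a function of $\beta_j$ with mean $1$ and variance $e^2-1$. Apply Cauchy–Schwarz and the Gaussian Poincaré inequality in $\beta_j$ to (10), writing $\partial_j=\partial/\partial\beta_j$:

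$$\frac1{36}\le\frac{e^2-1}2\,E_0(\partial_j\phi_j)^2\le4E_0(\partial_j\phi_j)^2.\tag{11}$$

*Privacy forces small derivatives.* Fix $Z$ and $\beta$, and write $U_i=\beta/\sqrt n+\sqrt{\varepsilon p}\,g_i$ with $g_i\sim N(0,I)$. For a unit vector $w$, let $\chi(A)=(w_j\mathbf 1\{A_j>0\})_{j\le d}$, so that $\|\chi(A)\|_2\le1$. Differentiating the Gaussian density gives

$$\sum_jw_j\,\partial_j\phi_j=\frac1{\sqrt{\varepsilon pn}}\sum_{i:J_i=1}E\langle\chi(A),g_i\rangle.$$

Fix $i$, and let $A'$ be the output when $U_i$ is independently redrawn. Put $B=\langle\chi(A),g_i\rangle$ and $B'=\langle\chi(A'),g_i\rangle$. Given $A'$, the variable $B'$ is a centered Gaussian of variance at most $1$, so $EB'_+=EB'_-\le0.4$.

Both $|B|$ and $|B'|$ are at most $\|g_i\|_2$. Applying privacy conditionally on the two data sets gives
$$EB_+\le e^\varepsilon EB'_++\delta\sqrt d,\qquad EB_-\ge e^{-\varepsilon}EB'_--\delta\sqrt d.$$
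Thus $EB\le0.4(e^\varepsilon-e^{-\varepsilon})+2\delta\sqrt d\le3\varepsilon$.

Maximizing over $w$ yields $\sum_j(\partial_j\phi_j)^2\le9\varepsilon N^2/(pn)$, where $N\sim\mathrm{Bin}(n,p)$. Take expectations and compare with the sum of (11) over $j$:

$$\frac d{36}\le36\,\varepsilon(pn+1)=36c_0^2d+36\varepsilon.$$

Since $(\varepsilon/d)^\kappa\le\Psi/k_*\to0$, we have $\varepsilon=o(d)$. As $36c_0^2<1/36$, this is a contradiction for large $n$. □

## APPENDIX

## A. A SINGLE HARD DISTRIBUTION

**PROPOSITION 15.** *Let $d=1$ and $\delta\le\varepsilon$, and suppose $\Psi\not\to\infty$. There is a fixed statistic $T$ such that, for every $(\varepsilon,\delta)$-private $A$, there is a fixed $P$ at which $T$ is $(q,b)$-normal and $\limsup\mathsf{KS}(A(X),T(X))>0$.*

PROOF. Choose sample sizes $n_1<n_2<\cdots$ along which $\varepsilon\le C\varepsilon_i$, where $m_i=n_i^{1/(2b)}$ and $\varepsilon_i=(m_i/n_i)^{1/\kappa}$. For a small constant $c_1>0$, put $p_i=c_1/(\varepsilon_in_i)$ and $g_i=n_i^{-1/2}/p_i$. Thin the sequence so that $n_{i+1}\ge4n_i$ and

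$$\sum p_i\le1,\qquad \sum p_ig_i^2=\sum\frac{\varepsilon_i}{c_1}\le1,\qquad n_i\sum_{j>i}p_j\to0,\qquad \sqrt{n_i}\sum_{j>i}n_j^{-1/2}\to0.$$

A record is a pair $(Y,J)$. For a set $S$ of positive integers, $P_S$ draws $Y\sim N(0,1)$ and, independently, sets $J=i$ with probability $p_i$ for each $i\in S$, and $J=0$ otherwise. Let $T_m$ be the sample mean of $Y+g_J\mathbf 1\{m_J\le m\}$, with $g_0=m_0=0$. Put $\theta_S=\sum_{i\in S}n_i^{-1/2}$.

The bias is at most $\sum_{m_i>m}m_i^{-b}\le2m^{-b}$. The summands converge in $L^2$ to $Y+g_J$, so $T$ is asymptotically normal with variance in $[1,2]$. Since $p_ig_i^q=c_1^{1-q}m_i^{q/2-1}$, Rosenthal's inequality bounds the normalized $q$-th moment by
$$C\Big(1+m^{1-q/2}\sum_{m_i\le m}m_i^{q/2-1}\Big)=O(1).$$
So $T$ is $(q,b)$-normal at every $P_S$.

We choose $S$ inductively. Let $S'$ be its part below $i$, and let $E_i$ be the event that an estimate on $n_i$ records is at most $\theta_{S'}+n_i^{-1/2}/2$. Put $i$ in $S$ exactly when $A$ gives $E_i$ probability at least $1/2$ under $P_{S'}$.

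Samples from $P_{S'}$ and $P_{S'\cup\{i\}}$ can be coupled to differ in $n_ip_i$ records on average. Each changed record moves an output probability by at most $e^\varepsilon-1+\delta\le3\varepsilon$. Including $i$ therefore changes the probability of $E_i$ by at most $3Cc_1\le1/20$. Later elements of $S$ change it by $o(1)$, and move $\theta_S$ by $o(n_i^{-1/2})$.

Under $P_S$, if $i\in S$, then $E_i$ has probability at least $0.45-o(1)$ for $A$. For $T$ it has probability at most $\Pr(N(0,2)\le-\frac12)+o(1)<0.37$. If $i\notin S$, it has probability at most $0.5+o(1)$ for $A$ and more than $0.63$ for $T$. In both cases the $\mathsf{KS}$ distance at sample size $n_i$ stays bounded away from zero. □
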